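# OPTIMAL DECISIONS IN MATROID-CONSTRAINED RESTLESS BANDITS CAN ENCODE EVERY BOOLEAN FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent three-arm example shows that local scalar scores can miss the optimal policy of a matroid-constrained restless multi-armed bandit (RMAB). It motivates contextual scores and Whittle continuations as richer representations. We ask how much any representation must be able to express. For every fixed discount factor, we construct $O(k)$ indexable binary-state arms under a graphic matroid, with one free reward parameter. Tuning this parameter turns the optimal decision for one arm, on $2^k$ designated states, into any prescribed Boolean function. Five-state arms give the same result under a cardinality constraint. For $N$ binary arms with bounded rewards, we deduce that describing an $\epsilon$-optimal policy takes $\Theta(N\log(1/\epsilon))$ bits in the worst case, for large $N$ and $2^{-2^{cN}}\le\epsilon\le N^{-5}$. On some instances, contextual scores of every depth, continuations with $2^{\Omega(N)}$ terms, and $2^{\Omega(N)}$ rounds of continuation-based improvement all miss nearly half of the designated decisions. No complexity assumption is used. Prescribing exponentially many decisions uses high-precision parameters and, necessarily, doubly exponentially small margins.

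## 1 INTRODUCTION

An RMAB consists of independent Markov decision processes (MDPs), called arms, that compete for activation. With binary states, $N$ arms are specified by $8N$ numbers, whereas a policy assigns an active set to each of $2^N$ joint states. Practical methods therefore work with a compact family of policies. The best-known family gives each arm a state-dependent priority, such as the Whittle index (Whittle, 1988).

Anonymous (2026) studies which optimal policies this family can represent when the feasible active sets form a matroid. That paper gives three binary arms for which no state-local scores, passed to a greedy selector, reproduce the optimum. Scores with one level of context repair the example. The paper then compares feasible sets through the Whittle continuation value and its sparse second-order approximation. This leaves open whether more context, higher-order terms, or repeated improvement would give a compact family that always contains an optimal policy.

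We show that no such family exists for graphic matroids. For any function $f:\{0,1\}^k\to\{-1,1\}^m$, we build an instance with $O(k+m)$ binary arms. When $x$ is written into the states of designated arms, every optimal action displays $f(x)$ on $m$ output arms. The graphic matroid and the transitions do not depend on $f$, and each output needs only one real reward parameter. The arms are indexable, and the next state of each arm depends only on its last action. The discount factor can be fixed arbitrarily, for example at the value $19/20$ of the three-arm example.

The construction determines the worst-case description length of an $\epsilon$-optimal policy up to a constant factor, for $\epsilon$ between $N^{-5}$ and a doubly exponentially small limit. In this range, no encoding is substantially shorter than a rounded copy of the model. Whittle-continuation policies carry only $O(N^2)$ bits, however precisely the model is known. These results concern exact and high-accuracy representation, and do not imply a constant-fraction loss of reward.

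## 2 Related Work

**Limits of priority policies.** Whittle's policy can fail to be asymptotically optimal (Weber & Weiss, 1990), and optimal RMAB control is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999). The closest result to ours is Proposition 5.1 of Anonymous (2026), which excludes all state-local scores on one instance. We take the model and the score and continuation rules from that paper.

**Representation of optimal policies.** Factored dynamics need not give factored values (Koller & Parr, 1999). Allender et al. (2002) exclude polynomial-size policies for general factored MDPs unless PSPACE $\subseteq$ P/poly. Their result also covers coarse approximation. Ours requires high accuracy, but is unconditional, exponential, and holds for independent binary arms. Dong et al. (2020) use doubling dynamics on a continuous state space to obtain an optimal policy with exponentially many pieces. That policy still has a short description, since it reads one bit of the state. Boldrin & Montrucchio (1986) realize arbitrary smooth policies in growth models by choosing an entire return function and a small discount factor.

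**Computation by Bellman recursions.** Balaji et al. (2019) simulate arithmetic with maxima and averages to prove that finite-horizon MDP optimization is EXPTIME-complete. Our recursion also represents a signed number as a difference of values. Reading many bits from one real parameter is a known technique for neural networks (Siegelmann & Sontag, 1994; Bartlett et al., 1998), as is iterating a tent map (Telgarsky, 2016). Our intermediate process combines the temporary unavailability of blocking bandits (Basu et al., 2019) with the standard exact-cover encoding of circuits.

Our contribution is to carry out bit extraction with independent arms, additive rewards, and one fixed matroid, and to derive a tight bound on policy length from it.

## 3 Problem Setting

### 3.1 Restless Bandits and Decision Margins

Arm $i\in\{1,\dots,N\}$ has a finite state space, a kernel $P_i(\cdot\mid s_i,a_i)$, and rewards $R_i(s_i,a_i)\in[-1,1]$, where $a_i=1$ means active and $a_i=0$ means passive. At each epoch the controller observes $\mathbf s$ and activates an independent set $A\in\mathcal I$ of a matroid. Rewards add, and arms move independently given their actions. In a *graphic* matroid the arms are the edges of a multigraph and $\mathcal I$ consists of its forests. A *uniform* matroid is a cardinality constraint.

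The discount factor $\gamma\in(0,1)$ is fixed, and asymptotic constants may depend on it. We write $V^\pi,Q^\pi$ for the discounted values of a deterministic stationary policy and $V^\star,Q^\star$ for the optimal values. A policy is $\epsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\epsilon$. The *decision margin* of arm $i$ at $\mathbf s$ is

$$\Delta(\mathbf s,i):=\max_{A\in\mathcal I,\ i\in A}Q^\star(\mathbf s,A)-\max_{A\in\mathcal I,\ i\notin A}Q^\star(\mathbf s,A).$$

If the margin is positive, every optimal action activates $i$. If it is negative, none does. A policy that makes the opposite choice loses at least $|\Delta(\mathbf s,i)|$ from state $\mathbf s$.

We call an arm *one-step* if $P_i(\cdot\mid s_i,a_i)$ does not depend on $s_i$. Such arms are always indexable (Appendix A.1).

### 3.2 Score and Continuation Policies

The greedy selector scans arms with positive scores in decreasing order, breaks ties by arm number, and keeps each arm that preserves independence. In the class $\Pi_0$, the score of arm $i$ is any function of $s_i$.

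The contextual class $\Pi_L$ of Anonymous (2026) supplies more information. For a target arm $i$, discard all other arms whose current Whittle index is negative. List the $L$ largest distinct total indices of the remaining independent sets that omit $i$, and likewise for those that contain $i$, marking missing entries. The score of $i$ is any function of $s_i$ and these two lists.

A continuation $\widetilde V$ and a model $(\widetilde P,\widetilde R,\widetilde\gamma)$ give set scores

$$F(\mathbf s,A)=\widetilde R(\mathbf s,A)+\widetilde\gamma\,\mathbb E_{\widetilde P}[\widetilde V(\mathbf s')\mid\mathbf s,A].$$

Fix any rule that selects an action from the signs of the differences $F(\mathbf s,A)-F(\mathbf s,A')$. Exact maximization is one such rule. Another is the greedy construction with one add, delete, or swap used by Anonymous (2026). For binary arms, define two classes:

- $\mathcal C_J$ contains the policies obtained from a member of $\Pi_0$ by at most $J$ rounds of this rule. Each round uses any binary model, with $\widetilde V$ the value of the previous policy in that model.
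- $\mathcal P_T$ contains the policies obtained by one application of the rule, using any binary model and any linear combination $\widetilde V$ of at most $T$ monomials in the variables $2s_i-1$.

With that paper's selection rule, its Whittle-continuation policy lies in $\mathcal C_1$ and its sparse second-order policy lies in $\mathcal P_{2N+1}$. Allowing arbitrary models and coefficients makes our bounds independent of the fitting method.

## 4 Encoding Decisions in One Parameter

We first give a small Bellman recursion whose choices spell out any sign sequence. We then place it in an auxiliary process that independent arms can simulate.

### 4.1 A Recursion That Extracts Bits

A token occupies one of four positions $\mathsf U,\mathsf V,\mathsf C,\mathsf O$. Before each move, three tickets are independently available with probabilities $1/2$, $1/2$, and $1/12$. The token may always move to $\mathsf O$. Table 1 lists the other moves.

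| Move | Requirement |
|---|---|
| $\mathsf U\to\mathsf U$ or $\mathsf U\to\mathsf V$ | ticket 1 or ticket 2 |
| $\mathsf V\to\mathsf U$ | ticket 1 |
| $\mathsf V\to\mathsf V$ | ticket 2 |
| $\mathsf V\to\mathsf C$ | none |
| $\mathsf C\to\mathsf C$ | ticket 3 |

Table 1: Token moves.

The terminal payoffs at $\mathsf U,\mathsf V,\mathsf C,\mathsf O$ are $3+\theta,\,3,\,1,\,0$, where $|\theta|\le3/2$. Let $u_\ell,v_\ell,c_\ell$ be the optimal undiscounted values at $\mathsf U,\mathsf V,\mathsf C$ with $\ell$ moves left. They lie in $[0,9/2]$, and the value at $\mathsf O$ is zero.

**Lemma 4.1.** *We have $u_\ell-v_\ell=12^{-\ell}\xi_\ell(\theta)$, where*

$$\xi_0=\theta,\qquad \xi_{\ell+1}=3(|\xi_\ell|-1).\tag{1}$$

*For any signs $e_0,\dots,e_r\in\{-1,1\}$, some $\theta\in[-3/2,3/2]$ satisfies $e_\ell\,\xi_\ell(\theta)\ge1/2$ for all $\ell\le r$.*

*Proof.* If $0\le c_\ell\le\min\{u_\ell,v_\ell\}$, conditioning on the tickets gives

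$$u_{\ell+1}=\tfrac34\max\{u_\ell,v_\ell\},\qquad v_{\ell+1}=\tfrac14\big(\max\{u_\ell,v_\ell\}+u_\ell+v_\ell+c_\ell\big),\qquad c_{\ell+1}=\tfrac1{12}c_\ell.$$

The condition holds at $\ell=0$ and is preserved by these equations. Hence $c_\ell=12^{-\ell}$ and $u_{\ell+1}-v_{\ell+1}=(|u_\ell-v_\ell|-c_\ell)/4$, which gives equation 1.

For the second claim, set $\xi_r=e_r$ and work backward using $\xi_\ell=e_\ell(1+\xi_{\ell+1}/3)$. By induction $e_\ell\xi_\ell\in[1/2,3/2]$, and the sequence satisfies equation 1. Take $\theta=\xi_0$. □

### 4.2 The Resting Process

A *resting process* has a set $\mathcal W$ of $n$ workers and a family $\mathcal G$ of nonempty subsets of $\mathcal W$, called groups. Its state is a set $X\subseteq\mathcal W$ of free workers. The controller rests a set $B\subseteq X$ and receives

$$g(B):=\sum_{i\in B}r_i-\Lambda\sum_{G\in\mathcal G}\big(|B\cap G|-1\big)^2.\tag{2}$$

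At the next epoch no worker in $B$ is free, and each other worker $i$ is free independently with probability $p_i$. The optimal action value depends only on $B$ and satisfies

$$q(B)=g(B)+\gamma\,\mathbb E\Big[\max_{B'\subseteq X'}q(B')\,\Big|\,B\Big].\tag{3}$$

We identify $x\in\{0,1\}^k$ with the integer it represents and put $\ell(x):=2^k+x-2$.

**Proposition 4.2.** *For all $k,m\ge1$ there is a resting process with $n=O(k+m)$ workers and parameter $\theta\in[-3/2,3/2]^m$, together with free sets $X_x$ and workers $o_1,\dots,o_m$ lying in every $X_x$, such that*

$$\max_{B\subseteq X_x,\ o_j\notin B}q(B)-\max_{B\subseteq X_x,\ o_j\in B}q(B)=(\gamma/12)^{\ell(x)}\,\xi_{\ell(x)}(\theta_j).\tag{4}$$

*Groups have at most eight workers, and each worker lies in at most three groups. Moreover, $p_i\ge1/12$, $|r_i|\le5m$, and $\Lambda=23m/(1-\gamma)$. The parameter $\theta_j$ enters only the weights $r_i$ of two workers.*

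*Proof sketch.* The penalty makes each resting set describe one step of a machine with a binary counter and $m$ tokens. Consecutive resting sets are disjoint, which passes the configuration from one step to the next. A running cost makes the counter decrease, and the tokens are paid when it reaches one. The set $X_x$ starts the counter at $2^k+x$. The full proof is in Appendix A.2. □

## 5 Representation Limits

### 5.1 Universality of Optimal Decisions

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and $k,m\ge1$. There is a family of RMABs indexed by $\theta\in[-3/2,3/2]^m$, with $N\le C_0(k+m)$ one-step arms for an absolute constant $C_0$, together with joint states $\sigma(x)$, arms $o_1,\dots,o_m$, and a number $\epsilon_0>0$, with the following property. For every $f:\{0,1\}^k\to\{-1,1\}^m$, some $\theta$ gives*

$$f_j(x)\,\Delta(\sigma(x),o_j)\ge\epsilon_0\qquad\text{for all }x\text{ and }j.$$

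*Each coordinate of $\sigma(x)$ is a constant, a bit of $x$, or the complement of a bit of $x$. The parameter $\theta_j$ enters only the passive rewards of two arms. The family can be chosen in either of two forms:*

*(a) The arms are binary, the matroid is graphic, and $\epsilon_0=a_\gamma(k+m)^{-4}(\gamma/12)^{2^{k+2}}$, where $a_\gamma>0$ depends only on $\gamma$.*

*(b) The arms have at most five states and the matroid is uniform.*

*Proof sketch.* Each worker becomes an arm that is due after being passive and pays a penalty if left passive while due. In (a), the workers form a star, and workers that share a group are joined by an edge that is rarely due. A due triangle forces a loss. To first order in the rare-event probability, these losses reproduce the quadratic part of equation 2. In (b), rare urgent states compete for a last remaining slot and produce the same terms. Equation 4 and Lemma 4.1 then determine the signs. Appendices A.3–A.5 give the proof. □

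We call the $m2^k$ pairs $(\sigma(x),o_j)$ the *test decisions*. An arbitrary matroid could store an exponentially long table in its independence oracle. Here the matroid has a short description and contains no information about $f$.

### 5.2 Description Length of Near-Optimal Policies

For a matroid on $N$ arms, consider the smallest set of policies that contains an $\epsilon$-optimal policy for every binary RMAB on that matroid. Let $\mathrm{Bits}(N,\epsilon)$ be the base-two logarithm of its size, maximized over matroids. This is the length needed by the best encoding, even if the decoder knows the matroid and has unlimited computation.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for every fixed $\gamma$, all sufficiently large $N$, and $2^{-2^{cN}}\le\epsilon\le N^{-5}$,*

$$\mathrm{Bits}(N,\epsilon)=\Theta\big(N\log(1/\epsilon)\big).$$

*The lower bound holds for graphic matroids and one-step arms. In particular, $\mathrm{Bits}(N,0)=2^{\Theta(N)}$.*

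*Proof.* The upper bound is the usual simulation argument. Round each of the $8N$ model parameters with error at most $u$. Joint rewards change by at most $Nu$, and joint transition rows change by at most $2Nu$ in $\ell_1$. Values are bounded by $N/(1-\gamma)$, so every policy value changes by at most $3N^2u/(1-\gamma)^2$. For $u=\epsilon(1-\gamma)^2/(6N^2)$, an optimal policy of the rounded model is $\epsilon$-optimal. There are at most $(3/u)^{8N}$ rounded models, so

$$\mathrm{Bits}(N,\epsilon)=O\big(N\log(N/\epsilon)\big)\qquad\text{for all }0<\epsilon\le1/2.\tag{5}$$

For the lower bound, take $C_0\ge1$, $c=1/(2C_0)$, and $m=\lfloor cN\rfloor$. Let $k$ be the largest integer with $(\gamma/12)^{2^{k+2}}\ge\epsilon^{1/10}$. In the stated range, $1\le k\le m$ and $2^k=\Theta(\log(1/\epsilon))$. Apply Theorem 5.1(a), adding zero-reward loops to reach $N$ arms. Since $N^{-4}\ge\epsilon^{4/5}$, we have $\epsilon_0\ge a_\gamma\epsilon^{9/10}>\epsilon$ for large $N$.

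An $\epsilon$-optimal policy must therefore reproduce $f$ on every test decision. Different functions need different policies, so $\mathrm{Bits}(N,\epsilon)\ge m2^k$. The final claim follows by taking the smallest allowed $\epsilon$ and noting that there are at most $2^{N2^N}$ policies. □

Equation 5 also shows that small margins cannot be avoided. Any family of binary RMABs on a fixed matroid that realizes all sign patterns on $2^{\Omega(N)}$ decisions has guaranteed margin at most $2^{-2^{\Omega(N)}}$.

### 5.3 Limits of Contextual Scores and Continuations

**Proposition 5.3.** *In Theorem 5.1(a), count the patterns that a policy class produces on the test decisions, over all $\theta$. The logarithm of this count is $O(N\log N)$ for $\bigcup_{L\ge0}\Pi_L$, $O(JN^2)$ for $\mathcal C_J$ with $J\ge1$, and $O(N(T+N))$ for $\mathcal P_T$.*

*Proof sketch.* On the test states, each contextual score depends on at most two arm states. Continuation comparisons are signs of polynomials in few parameters, and such sign patterns can be counted. Details are in Appendix A.6. □

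**Corollary 5.4.** *Fix $\gamma$. For every large $k$, there is a binary RMAB on a graphic matroid with $N=\Theta(k)$ arms on which each of the following policies is correct on at most a fraction $1/2+2^{-\Omega(N)}$ of the test decisions:*

- *every policy in $\Pi_L$, for every $L$;*
- *every policy in $\mathcal C_J$ or $\mathcal P_T$ with $J,T\le2^{k/2}$;*
- *every policy computed by a Boolean circuit with at most $2^{k/2}$ two-input gates.*

*For fixed $\alpha>0$, there are also instances with arbitrarily large $N$ that give the bound $1/2+\alpha$ for all $\Pi_L$ with margins $N^{-O(1)}$, and instances that give it for $\mathcal C_1\cup\mathcal P_{2N+1}$ with margins $2^{-O(N)}$.*

*Proof.* Suppose a collection of policies produces at most $2^b$ patterns on the $d=m2^k$ test decisions, where $b\ge1$. Draw $f$ uniformly. By Hoeffding's inequality, a given pattern agrees with $f$ on a fraction above $1/2+\sqrt{b/d}$ with probability at most $e^{-2b}$. Since $2^be^{-2b}<1$, some $f$ avoids all of these events.

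For the first claim take $m=k$. Proposition 5.3 and a direct count of circuits give $b=O(N^22^{k/2})$, so $\sqrt{b/d}=2^{-\Omega(N)}$. For the remaining claims, let $m$ grow and take $2^k=\Theta(\alpha^{-2}\log m)$ and $2^k=\Theta(\alpha^{-2}m)$, respectively, with sufficiently large constants. Then $N=\Theta(m)$ and $\sqrt{b/d}\le\alpha$. The margins follow from Theorem 5.1(a). □

## 6 Conclusion

The failure of local scores on three arms extends to every family of policies with subexponential description length. At any fixed discount factor, binary one-step arms under a graphic matroid can make their optimal decisions on designated states equal to any Boolean function. In the accuracy range of Theorem 5.2, the rounded model is a shortest worst-case policy description up to a constant factor. Our cardinality construction uses five states, and we do not settle whether two suffice. We also do not determine the description length at constant accuracy.

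## AI USE STATEMENT

This manuscript, including its proofs, was produced by a language model. The proofs have not been machine-checked.

## APPENDICES

## A ADDITIONAL THEORETICAL DETAILS

### A.1 Indexability of One-Step Arms

Let $\mu_a$ be the next-state law under action $a$, and let $D(s)=R(s,1)-R(s,0)$. For an activation penalty $w$, let $V^w$ be the optimal single-arm value and set $z=w-\gamma(\mu_1-\mu_0)V^w$. Passivity is optimal at $s$ exactly when $D(s)\le z$. The Bellman equation shows that $V^w$ equals $R(\cdot,0)+(D-z)^+$ up to a constant. Hence

$$w=z+\gamma(\mu_1-\mu_0)\big[R(\cdot,0)+(D-z)^+\big].$$

The right side is continuous and piecewise linear in $z$, with slopes at least $1-\gamma$. Thus $w\mapsto z$ is an increasing bijection of $\mathbb R$, and the passive set grows from empty to full.

### A.2 Exact Construction of the Resting Process

We prove Proposition 4.2.

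**Records.** A configuration $y=(h,z_1,\dots,z_m)$ consists of a counter $0\le h<2^{k+1}$ and $m$ token positions. Its bits $y_l$ are the binary digits of $h$ and the indicators of $z_j=\mathsf U$, $z_j=\mathsf V$, and $z_j=\mathsf C$. Each token has its own three tickets.

A *record* $(\phi,y,\tau,y')$ consists of a phase $\phi\in\mathbb Z_3$, an old configuration $y$, a set $\tau$ of tickets, and a new configuration $y'$. We require that $h'=\max\{h-1,0\}$ and that $\tau$ permits every move $z_j\to z_j'$.

**Core workers.** For each phase $\phi$, create a phase worker $\mathsf P_\phi$, memory workers $\mathsf M_{\phi,l,0}$ and $\mathsf M_{\phi,l,1}$ for every bit position $l$, and a worker $\mathsf T_{\phi,t}$ for every ticket $t$. For ticket workers, $p_i$ is the availability probability of the ticket. All other workers, including those added below, have $p_i=1$. The *core* of a record is

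$$\{\mathsf P_\phi\}\ \cup\ \{\mathsf M_{\phi,l,y'_l}\}_l\ \cup\ \{\mathsf M_{\phi-1,l,1-y_l}\}_l\ \cup\ \{\mathsf T_{\phi,t}\}_{t\in\tau}.\tag{6}$$

**Groups.** A Boolean circuit of size $O(k+m)$, with one input per core worker, tests whether a set has the form in equation 6. It checks the format, one counter decrement, and $m$ constant-size token moves. It also computes the $3m+1$ reward bits

$$\mathbb 1\{h'\ge1\}\qquad\text{and}\qquad\mathbb 1\{h'=1,\ z'_j=Z\}\quad\text{for }Z\in\{\mathsf U,\mathsf V,\mathsf C\}.$$

Write the circuit using input nodes with one outgoing wire, two-input AND nodes, NOT nodes, two-output COPY nodes, and sinks. Every wire then has one tail and one head. The acceptance bit and each reward bit end at their own sinks.

A *row* of a node is an assignment to its incident wires that respects its operation. Delete row 0 of the acceptance sink. Row 1 of an input node is represented by the corresponding core worker. Every other row is represented by two new workers. Create two kinds of groups:

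- For each node, take the workers of all its rows.
- For each wire, take the workers of its tail whose row gives it value 1, together with the workers of its head whose row gives it value 0.

Each group has at most eight workers. In any row, the number of incoming zeros plus outgoing ones is at most two. Each worker therefore lies in at most three groups.

Call $B$ *exact* if it meets every group exactly once. The node groups select one row per node, and the wire groups force the two ends of each wire to agree. An exact set thus consists of the core of a record and one worker for each remaining row in the circuit's evaluation on that core. Conversely, every such set is exact.

**Weights.** At the sink for $\mathbb 1\{h'\ge1\}$, give weight $-5m$ to the two workers of row 1. At the sink for $\mathbb 1\{h'=1,z'_j=Z\}$, give the two workers of row 1 the terminal payoff of $Z$ with parameter $\theta_j$. All other weights are zero.

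Let $\mathrm{val}_{j,\ell}(Z)\in[0,9/2]$ be the token value from Section 4.1 with parameter $\theta_j$ and $\ell$ moves left. An exact set whose new configuration is $y=(h,z_1,\dots,z_m)$ earns

$$\rho(y)=-5m\,\mathbb 1\{h\ge1\}+\mathbb 1\{h=1\}\sum_j\mathrm{val}_{j,0}(z_j)\ \in\ [-5m,0].$$

**Successors.** Suppose an exact set with record $(\phi,y^-,\tau,y)$ has just rested. The next exact set must be disjoint from it, so its phase is not $\phi$.

If its phase is $\phi+1$, the workers $\mathsf M_{\phi,l,b}$ force its old configuration to be $y$. The phase and memory workers of phase $\phi+1$ are all free, and so is at least one worker of every non-core row. The tickets of phase $\phi+1$ are independently free with the prescribed probabilities. The available records are therefore exactly the moves from $y$ allowed by a fresh draw of tickets. We call them *forward* moves. One always exists, because every token can move to $\mathsf O$.

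If its phase is $\phi-1$, the workers $\mathsf M_{\phi-1,l,b}$ force its new configuration to be $y^-$. Such a *backward* move does not decrease the counter.

**Values.** The positive weights sum to at most $2m(9/2+3+1)=17m$. A non-exact set therefore has

$$g(B)\le17m-\Lambda\le-6m/(1-\gamma).$$

Since $g\le0$ everywhere, it also has $q(B)\le-6m/(1-\gamma)$. An exact set has $q(B)\ge-5m/(1-\gamma)$, because the controller can move forward forever. Every exact set thus has a larger value than every non-exact set. It follows that, on exact sets, $q$ is the unique solution of equation 3 with the maximum restricted to exact sets.

Put $S_h=\sum_{t=0}^{h-1}\gamma^t$. Define $Y(y)=0$ for $h=0$, and

$$Y(y)=-5mS_h+\gamma^{h-1}\sum_j\mathrm{val}_{j,h-1}(z_j)\qquad\text{for }h\ge1.\tag{7}$$

For $h\ge1$ we have $-5mS_h\le Y(y)<-5mS_{h-1}$. A smaller counter therefore gives a larger $Y$, whatever the token positions, and no backward move is better than a forward move. Since the tokens move separately, the definition of $\mathrm{val}$ gives

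$$Y(y)=\rho(y)+\gamma\,\mathbb E\max_{y'\text{ forward from }y}Y(y').$$

For $h\le1$ the expectation is zero, and for $h\ge2$ this is the token recursion summed over $j$. By uniqueness, $q(B)=Y(y)$ for every exact $B$ with new configuration $y$.

**Test sets.** Let $y^x=(2^k+x,\mathsf U,\dots,\mathsf U)$ and

$$X_x=\mathcal W\setminus\big(\{\mathsf P_0,\mathsf P_2\}\cup\{\mathsf M_{0,l,y^x_l}\}_l\big).\tag{8}$$

The exact subsets of $X_x$ have phase 1 and old configuration $y^x$. All tickets are free, so each token can move to $\mathsf U$, $\mathsf V$, or $\mathsf O$.

Let $o_j=\mathsf M_{1,l,0}$, where $l$ is the position of the indicator of $z_j=\mathsf U$. Such an exact set omits $o_j$ if and only if $z'_j=\mathsf U$. Both maxima in equation 4 are therefore attained by exact sets. The new counter is $\ell(x)+1$, so by equation 7 their difference is $\gamma^{\ell(x)}(u_{\ell(x)}-v_{\ell(x)})$, evaluated at $\theta_j$. Lemma 4.1 gives equation 4. □

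### A.3 Transfer to Restless Bandits

For the process of Proposition 4.2, set

$$\eta=(\gamma/12)^{2^{k+1}},\qquad H=\frac{5mn+147\Lambda n}{1-\gamma},\qquad\zeta=\frac{(1-\gamma)\eta}{12H}.$$

There are at most $3n$ groups, and each contributes at most $49\Lambda$ to the penalty. Hence $|q|\le H$ for every $\theta$, and $1\le H=O((k+m)^2)$.

Consider an RMAB whose arms include the workers, and write $B(A)=\mathcal W\setminus A$. Suppose that, before normalization to $[-1,1]$, its joint reward is

$$R(\mathbf s,A)=-K(\mathbf s,A)+\delta\,b(B(A)),\qquad b(B)=\sum_{i\in B}b_i,\qquad0<\delta<\frac1{2H}.$$

Let $K_0(\mathbf s)=\min_{A\in\mathcal I}K(\mathbf s,A)$. Certain joint states are designated *quiet*, and each quiet state has an associated free set $X(\mathbf s)$.

**Lemma A.1** (Transfer of margins)**.** *Suppose that the following hold for some constant $\kappa$.*

1. *At a quiet state, each feasible action has $K=0$ or $K\ge1$. The sets $B(A)$ with $K(\mathbf s,A)=0$ are exactly the subsets of $X(\mathbf s)$.*
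2. *For every $(\mathbf s,A)$, the next state $\mathbf s'$ can be coupled with the free set $X'$ that follows $B(A)$ so that, with probability at least $1-\zeta$, it is quiet and $X(\mathbf s')=X'$.*
3. *For every $(\mathbf s,A)$, with $B=B(A)$,*
$$\big|\delta b(B)-\gamma\,\mathbb E[K_0(\mathbf s')\mid\mathbf s,A]-\delta g(B)-\kappa\big|\le\delta H\zeta.$$

*Then for every $f$ there is a $\theta$ such that $f_j(x)\Delta(\mathbf s,o_j)\ge\delta\eta/2$ whenever $\mathbf s$ is quiet with free set $X_x$.*

*Proof.* Define $\widehat Q(\mathbf s,A)=-K(\mathbf s,A)+\delta q(B(A))+\kappa/(1-\gamma)$. Then

$$\max_A\widehat Q(\mathbf s,A)=-K_0(\mathbf s)+\delta\omega(\mathbf s)+\frac{\kappa}{1-\gamma}$$

for some $\omega$ with $|\omega|\le H$. At a quiet state, condition 1 and $2\delta H<1$ give $\omega(\mathbf s)=\max_{B\subseteq X(\mathbf s)}q(B)$. By equation 3, the Bellman residual of $\widehat Q$ at $(\mathbf s,A)$ is

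$$\big[\delta b(B)-\gamma\,\mathbb EK_0(\mathbf s')-\delta g(B)-\kappa\big]+\gamma\delta\,\mathbb E\Big[\omega(\mathbf s')-\max_{B'\subseteq X'}q(B')\Big].$$

Conditions 2 and 3 bound its absolute value by $3\delta H\zeta$. Contraction gives

$$\|Q^\star-\widehat Q\|_\infty\le\frac{3\delta H\zeta}{1-\gamma}=\frac{\delta\eta}4.$$

At a quiet state with free set $X_x$, both choices for $o_j$ are possible with $K=0$. The margin computed from $\widehat Q$ is therefore $\delta$ times the quantity in equation 4. The true margin differs from it by at most $\delta\eta/2$.

The integers $\ell(x)$ are distinct and lie in $[0,2^{k+1}-3]$. By Lemma 4.1, choose $\theta_j$ so that $f_j(x)\xi_{\ell(x)}(\theta_j)\ge1/2$ for all $x$. The quantity in equation 4 then has sign $f_j(x)$ and magnitude at least $\eta$. □

### A.4 Binary Arms under a Graphic Matroid

We prove Theorem 5.1(a). The graph has a root and one vertex per worker. Worker arm $i$ is the edge from the root to vertex $i$. For each group and each pair $\{i,i'\}$ in it, add an *alarm* edge between $i$ and $i'$. Each worker meets at most 21 alarms, so $N\le12n$.

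State 1 means due and state 0 means free. A passive worker becomes due. An active worker becomes free with probability $p_i$. An alarm $e=\{i,i'\}$ becomes due with probability

$$\lambda_e=\frac{2\delta\Lambda}{\gamma p_ip_{i'}},$$

regardless of its state and action. The rewards are

$$R_i(s,a)=(\delta b_i-s)(1-a),\qquad R_e(s,a)=-\mathbb 1\{s\ne a\}.$$

Thus $K$ counts passive due arms and active free alarms. A state is quiet if no alarm is due, and $X(\mathbf s)$ is its set of free workers. Let $\sigma(x)$ be the quiet state with free set $X_x$. By equation 8, its coordinates have the form stated in the theorem.

Condition 1 holds because the worker edges form a tree. Condition 2 holds whenever $\lambda:=\sum_e\lambda_e\le\zeta$.

For condition 3, note that $K_0(\mathbf s')$ is the number of due edges minus their rank. Let $Z$ be the number of due alarms. If $Z\le1$, then

$$K_0(\mathbf s')=\sum_{e=\{i,i'\}}s'_es'_is'_{i'}.$$

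In general both sides lie in $[0,Z]$, so they differ by at most $Z(Z-1)$, whose mean is at most $\lambda^2$.

Put $\beta_i=\mathbb 1\{i\in B\}$ and $\chi_i=(1-p_i)/p_i$, so that $\mathbb Es'_i=p_i(\beta_i+\chi_i)$. Independence gives

$$\big|\gamma\,\mathbb EK_0(\mathbf s')-\delta\Phi(B)\big|\le\lambda^2,\qquad\Phi(B):=2\Lambda\sum_{e=\{i,i'\}}(\beta_i+\chi_i)(\beta_{i'}+\chi_{i'}).$$

Let $\deg(i)$ be the number of groups containing $i$. Expanding equation 2 gives

$$g(B)=\sum_{i\in B}\big(r_i+\Lambda\deg(i)\big)-2\Lambda\sum_{G\in\mathcal G}\binom{|B\cap G|}2-\Lambda|\mathcal G|.\tag{9}$$

The quadratic terms of $g$ and $\Phi$ cancel. Hence $b-\Phi-g$ is constant for the choice

$$b_i=r_i+\Lambda\deg(i)+2\Lambda\sum_{e=\{i,i'\}}\chi_{i'},\tag{10}$$

where the sum runs over alarms incident to $i$. Condition 3 then holds whenever $\lambda^2\le\delta H\zeta$.

We have $|b_i|=O(m)$, $\lambda=O(\delta(k+m)^2)$, and $H\zeta=(1-\gamma)\eta/12$. Take $\delta=4a_\gamma\eta(k+m)^{-4}$ with $a_\gamma$ sufficiently small. Then, for every $\theta$,

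$$\lambda\le\zeta,\qquad\lambda^2\le\delta H\zeta,\qquad2\delta H<1,\qquad\delta|b_i|\le1.$$

Apply Lemma A.1 and halve all rewards to place them in $[-1,1]$. The margin is at least $\delta\eta/4=a_\gamma(k+m)^{-4}\eta^2$, as claimed. By equation 10, $\theta_j$ enters only the passive rewards of two arms. □

### A.5 Five-State Arms under a Cardinality Constraint

We prove Theorem 5.1(b). Number the groups $G_1,\dots,G_M$. Use the $n$ workers and $n-1$ *interrupt* arms, with constraint $|A|\le n$. Fix

$$\delta=\frac1{4H},\qquad\nu=\frac{\delta\zeta}{2n},\qquad D=\frac{2\delta\Lambda}{\gamma\nu^{n-1}},$$

and let $t>0$ be small enough that $3t<1$ and $Dt^{-2}\ge1$.

A worker has a free state 0, a due state 1, and an urgent state of level $j$ for each group $G_j$ containing it. This gives at most five states. An active worker becomes free with probability $p_i$ and due otherwise. A passive worker enters each of its urgent states, of level $j$, with probability $t^j$, and becomes due otherwise. An interrupt is on at the next epoch with probability $\nu$, regardless of its state and action.

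Leaving an arm passive costs 1 if it is due, $Dt^{-2j}$ if it is urgent at level $j$, and $Dt^{-2M}$ if it is an interrupt that is on. Let $K$ be the total cost. Passive workers also receive $\delta b_i$, where $b_i=r_i+\Lambda\deg(i)$.

A state is quiet if no worker is urgent and no interrupt is on. Define $X(\mathbf s)$ and $\sigma(x)$ as before. Condition 1 holds because all $n$ workers can be active together. The coupling in condition 2 fails with probability at most $n\nu+3nt$, which is at most $\zeta$ for small $t$.

The minimum $K_0$ is attained by activating the $n$ arms with the largest costs, with ties resolved in favor of interrupts and then urgent workers. Suppose that $I\le n-1$ interrupts are on. They are all activated, along with $n-I\ge1$ workers. Due workers therefore contribute at most $I$, whose mean is at most $\delta\zeta/2$.

The contribution $K_{\mathrm{urg}}$ of urgent workers has three properties:

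- It is zero if at most one worker is urgent.
- If exactly two are urgent, it is the smaller of their costs times $\mathbb 1\{I=n-1\}$.
- It is always at most the sum, over pairs of urgent workers, of the smaller cost. To see this, pair each passive urgent worker with the most urgent active one.

For two given workers in $B$ and levels $j,j'$, the probability of those urgent states times the smaller cost is

$$t^{j+j'}Dt^{-2\min\{j,j'\}}=Dt^{|j-j'|}.$$

Some third worker is urgent with probability at most $3nt$, independently of this pair. As $t\to0$, the contributions from unequal levels and from three or more urgent workers therefore vanish. For each of the finitely many sets $B$,

$$\gamma\,\mathbb EK_{\mathrm{urg}}\ \longrightarrow\ \gamma D\nu^{n-1}\sum_j\binom{|B\cap G_j|}2=2\delta\Lambda\sum_j\binom{|B\cap G_j|}2.$$

By equation 9, condition 3 holds with $\kappa=\delta\Lambda M$ for all sufficiently small $t$, uniformly in $\theta$. Apply Lemma A.1 and divide all rewards by a sufficiently large constant independent of $\theta$. □

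### A.6 Counting Score and Continuation Policies

We prove Proposition 5.3.

**Contextual scores.** In a test state all alarms are free. Their transitions ignore the action, so their Whittle index is $-1/2$ and they are discarded as nontarget arms.

Each memory worker has $r_i=0$ and $p_i=1$, lies in exactly two groups, and shares no group with a ticket worker. By equation 10, all memory workers have the same transitions and rewards. Two test states differ only by exchanging the states of $\mathsf M_{0,l,0}$ and $\mathsf M_{0,l,1}$ for some positions $l$. For fixed $\theta$, the multiset of worker indices is therefore the same in every test state.

Every set of workers is independent, so the two lists of a target worker are determined by its own state. An alarm $\{i,i'\}$ together with a set of workers is independent exactly when the set does not contain both $i$ and $i'$. The lists of a target alarm are therefore determined by $(s_i,s_{i'})$.

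For every $L$ and $\theta$, each score on the test states is thus read from a table with at most four entries, indexed by the states of fixed arms. The selector depends only on the weak ordering of these at most $4N$ entries and zero. There are at most $(4N+1)^{4N+1}$ such orderings. The same count bounds $|\Pi_0|$ on the full state space.

**Repeated continuations.** We use the following form of Warren's (1968) bound, given by Goldberg & Jerrum (1995). If $M\ge v$, then $M$ real polynomials of degree at most $d\ge1$ in $v$ variables take at most $(8edM/v)^v$ sign patterns in $\{-,0,+\}^M$.

Fix the previous policy $\pi$. Treat the $8N$ model parameters and $\widetilde\gamma$ as variables. Joint transition probabilities have degree at most $N$. The determinant of $I-\widetilde\gamma\widetilde P_\pi$ is positive for every valid model, since $\widetilde\gamma\widetilde P_\pi$ has spectral radius below one. By Cramer's rule, this determinant times $F(\mathbf s,A)-F(\mathbf s,A')$ is a polynomial of degree at most $(N+1)2^N+1$.

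There are at most $8^N$ such polynomials, and repeating some of them lets us take $M=8^N$. They have $2^{O(N^2)}$ sign patterns, and each pattern determines the next policy. Hence $|\mathcal C_J|\le|\Pi_0|\,2^{O(JN^2)}=2^{O(JN^2)}$.

**Polynomial continuations.** We may assume $T\le2^N$. There are at most $2^{NT}$ choices of monomials. For each choice, the score differences are polynomials of degree at most $N+2$ in the $T$ coefficients and the $8N+1$ model variables. The same bound gives $2^{O(N(T+N))}$ sign patterns, and hence $|\mathcal P_T|\le2^{O(N(T+N))}$. □
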